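# Sharp Dependence on the Discount Factor in Sample Average Approximation of Stationary Linear Programs with Random Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the sample size needed by the Sample Average Approximation (SAA) method depends on the discount factor $\gamma$ for stationary linear programs with random right-hand side. States and noise are assumed bounded, and recourse is assumed relatively complete in a neighborhood of the support of the noise. No ergodicity or controllability is required. The answer is governed by an exponent $q\ge2$ such that every cap of depth $h$ of the support has probability at least of order $h^q$. Up to logarithms and a factor linear in the state dimension,
$$\min\big\{(1-\gamma)^{-(1-2/q)}\varepsilon^{-2},\ \varepsilon^{-q}\big\}$$
observations suffice to estimate $1-\gamma$ times the optimal value within $\varepsilon$. If the exponent $q$ is attained in some direction, no estimator improves this order in the worst case over programs and nearby distributions. The upper bound has a counterpart for nested law invariant coherent risk measures.

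For risk neutral problems whose noise has a smooth positive density on a convex body, we prove a Central Limit Theorem without uniqueness of the optimal policy. The asymptotic standard deviation is $O((1-\gamma)^{-(3/2-1/q)})$, and this order can occur. If moreover the noise is scalar with density bounded away from zero, the normal approximation stays valid whenever the sample size $N$ satisfies $N(1-\gamma)\to\infty$, and it can fail otherwise.

**Key Words:** multistage programs, Sample Average Approximation, sample complexity, discount factor, Central Limit Theorem, Sobolev inequality, risk averse approach

## 1 Introduction

We study the stationary infinite horizon program
$$
\min_{x_0\in\mathcal X_0,\ x_{t+1}\in\mathcal X}\ \mathbb E_P\Big[\sum_{t=0}^\infty\gamma^t c(x_t,\xi_t,x_{t+1})\Big]. \tag{1.1}
$$
Here $\mathcal X_0\subset\mathcal X\subset\mathbb R^n$ are nonempty compact convex sets, $\gamma\in(0,1)$, and the $\xi_t\in\mathbb R^d$ are independent with common distribution $P$. The state $x_{t+1}$ is chosen after $\xi_t$ is observed. The cost $c$ is jointly convex and equals $+\infty$ where a constraint is violated. The main example is the linear program with random right-hand side,
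$$
c(x,\xi,y)=\min\{a^\top u:\ A_0x+A_1y+Wu=\xi,\ u\ge0\}, \tag{1.2}
$$
which is the usual setting of Stochastic Dual Dynamic Programming. Controls chosen before the noise is observed can be made part of the state.

The SAA method replaces $P$ by the empirical measure $\hat P_N$ of one sample of size $N$, which is reused at every stage. Put $T:=(1-\gamma)^{-1}$ and scale the finite values of $c$ to lie in $[0,1]$. By the *relative error* we mean the error of the optimal value divided by $T$.

The bound of Shapiro and Ding [17] requires a sample size of order $T\varepsilon^{-2}$ for relative error $\varepsilon$. Shapiro and Cheng [15] argued that the factor $T$ should not be there. Their evidence was a heuristic Central Limit Theorem (CLT), an exact analysis of the inventory model, and numerical experiments. CLTs were later proved by Milz and Shapiro [11] for finite horizons and by Chen, Isik and Milz [4] for a fixed discount factor. The normal limits there rest on uniqueness and equicontinuity conditions, and the general behavior of the variance as $\gamma\to1$ is left open in [4].

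For finite Markov decision processes sampled independently at each state-action pair, the order $T\varepsilon^{-2}$ per pair is optimal [1], and $T$ can be replaced by a span parameter [19]. For (1.1) the span of the value function can be of order $T$. The general Lipschitz bounds also grow with the horizon (cf. [8]).

We show that the worst-case answer is decided by the edge of the noise distribution. Suppose that every cap of depth $h$ of the support of $P$ has probability at least of order $h^q$, where $q\ge2$, and put
$$\theta:=\tfrac12-\tfrac1q .$$
Suppose also that recourse is relatively complete in a neighborhood of the compact support. For linear programs, and more generally under assumptions (A1)–(A4) below, we obtain the following.

- The relative error of the SAA is at most $\min\{T,N\}^{\theta}\sqrt{n/N}$, up to constants and logarithms (Theorem 2.1). A risk averse version is given in Theorem 2.2.
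- If $q$ is attained in some direction, no estimator improves the order $\min\{T,N\}^\theta N^{-1/2}$ uniformly over linear programs with one state variable and distributions close to $P$ (Theorem 4.1).
- If $P$ has a smooth positive density on a convex body, the risk neutral SAA value is asymptotically normal, even with many optimal policies. Its asymptotic standard deviation is $O(T^{1+\theta})$, which is sharp when $q$ is attained (Theorems 3.1 and 4.2).
- For such a density on an interval, bounded away from zero, normality persists when $N/T\to\infty$. This condition cannot be dropped (Theorem 3.2 and Proposition 4.1).

Thus for $q=2$ the conclusion of [15] holds, up to logarithms, for the whole class. This covers the uniformly distributed demand used in [15]. For $q>2$ the required sample size can grow like $T^{1-2/q}$ until it saturates at $\varepsilon^{-q}$. Three independent uniform components already give the growth $T^{1/3}$. The exponent in [17] is the limiting case $q\to\infty$.

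The proof of the upper bound has two steps. By convexity, moving every realization of the noise by at most $\rho$ changes the normalized value by $O(\rho)$, for any $\gamma$. A dimension-free Sobolev inequality for convex functions then shows that such a move outweighs the sampling error at every state.

Several ingredients have earlier sources. The first step is the classical device of mixing with a Slater point. It was combined with a small-ball condition in [12] to bound the error of static scenario programs, which are the analogue of our saturated regime. The Sobolev inequality is proved by a truncation argument in the manner of Maz'ya [9]. The threshold $q=2$ is familiar from endpoint estimation [6]. The CLT uses a form of displacement convexity [10]; see [2] for related properties of multistage programs.

Our results concern optimal values. They do not cover random matrices, random cost coefficients or unbounded noise. A particular program, such as the inventory model of [15], can behave better than the worst case.

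Section 2 contains the sample complexity bounds for the risk neutral and risk averse cases. Section 3 treats the CLT, and Section 4 gives the matching examples.

## 2 General analysis

We write $Pg=\int g\,dP$. The support of $P$ is denoted by $K$, and the closed Euclidean unit ball by $B$. Let $\Xi\subset\mathbb R^d$ be compact and convex. We use the following assumptions.

**(A1)** The function $c:\mathcal X\times\Xi\times\mathcal X\to[0,1]\cup\{+\infty\}$ is jointly convex and lower semicontinuous. For every $(x,\xi)\in\mathcal X\times\Xi$ it is finite for some $y\in\mathcal X$.

**(A2)** The set $\mathcal X$ is a polytope of diameter at most one with $m\ge2$ facets. There is $L\ge3$ such that, whenever $c(x,\xi,y)<\infty$ and $x'\in\mathcal X$, some $y'\in\mathcal X$ satisfies
$$|y'-y|\le L|x'-x|,\qquad c(x',\xi,y')\le c(x,\xi,y)+L|x'-x| .$$

**(A3)** There is $r>0$ with $K+rB\subset\Xi$.

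**(A4)** There are $q\ge2$ and $D\ge r$ such that, for every unit vector $e$,
$$
P\Big\{e^\top\xi\ge\max_{\zeta\in K}e^\top\zeta-h\Big\}\ge(h/D)^q,\qquad 0<h\le D .
$$

For a linear program (1.2) on a polytope which satisfies (A1), assumption (A2) holds after scaling by Hoffman's lemma [7]. Our bounds depend on $L$ only through $\log\log L$.

Assumption (A4) implies $\operatorname{diam}K\le D$. It holds with $q=2$ for finitely supported distributions and for densities bounded away from zero on an interval. For densities bounded away from zero on a convex body it holds with $q=\max\{2,d\}$, and on a ball with $q=\max\{2,(d+1)/2\}$.

Let $\mathcal G$ be the set of lower semicontinuous convex functions $v:\mathcal X\to[0,T]$. For $v\in\mathcal G$ define
$$
Q_v(x,\xi):=\min_{y\in\mathcal X}\{c(x,\xi,y)+\gamma v(y)\},\qquad \mathcal Tv(x):=PQ_v(x,\cdot).
$$
Under (A1), $Q_v$ is convex and lower semicontinuous with values in $[0,T]$. The Bellman operator $\mathcal T$ is a monotone $\gamma$-contraction of $\mathcal G$ in the sup-norm. Its fixed point is the value function $V$, and
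$$\vartheta(P):=(1-\gamma)\min_{x\in\mathcal X_0}V(x)$$
is the normalized optimal value. The operator and value function of the SAA problem are denoted by $\hat{\mathcal T}_N$ and $\hat V_N$.

**Theorem 2.1** *Suppose that* (A1)–(A4) *hold. Let $N\ge2$, $\beta\in(0,1)$ and*
$$\Lambda:=n\log(mNT\log L)+\log(1/\beta).$$
*Then, with probability at least $1-\beta$,*
$$
(1-\gamma)\|\hat V_N-V\|_\infty\le C\,\frac Dr\,\min\Big\{T,\frac N\Lambda\Big\}^{\theta}\sqrt{\frac\Lambda N}, \tag{2.1}
$$
*where $C$ is an absolute constant.*

In particular, the relative error is at most $\varepsilon$, with probability at least $1-\beta$, once
$$N/\Lambda\ge\min\big\{T^{1-2/q}(CD/r\varepsilon)^2,\ (CD/r\varepsilon)^q\big\}.$$

We prepare the proof with four lemmas. For $\rho>0$ and a function $g$ of $\xi$, put
$$
g^+(\xi):=\sup_{|z|\le\rho}g(\xi+z),\qquad g^-(\xi):=\inf_{|z|\le\rho}g(\xi+z).
$$
Both operations preserve convexity, and $(g^-)^+\le g$. For $\rho\le r$, the operators $\mathcal T^\pm v(x):=P[Q_v(x,\cdot)^\pm]$ are also monotone $\gamma$-contractions of $\mathcal G$. We denote their fixed points by $V^\pm$.

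**Lemma 2.1** *Suppose that* (A1) *and* (A3) *hold.*

(i) *If $0<\rho\le r$, then $V^+\le V+\rho T/r$ and $V^-\ge V-\rho T/r$.*

(ii) *If $\xi\sim P$ and $\xi'\sim P'$ take values in $\Xi$ and $|\xi-\xi'|\le\rho$ a.s., then $|\vartheta(P')-\vartheta(P)|\le\rho/r$.*

(iii) *If $\xi'\sim P'$ and $\xi''\sim P''$ take values in $\Xi$ and $(\xi'+\xi'')/2\sim\bar P$, then $2\vartheta(\bar P)\le\vartheta(P')+\vartheta(P'')$.*

**Proof.** For $v',v''\in\mathcal G$ and $\epsilon\in(0,1]$, define $v\in\mathcal G$ by
$$
v(x):=\min\{(1-\epsilon)v'(x')+\epsilon v''(x''):\ x=(1-\epsilon)x'+\epsilon x'',\ x',x''\in\mathcal X\}.
$$
Note that $v\le(1-\epsilon)v'+\epsilon v''$. Fix $x$ and a minimizing pair $x',x''$. Averaging the two optimal next states gives, for $\zeta',\zeta''\in\Xi$,
$$
Q_v\big(x,(1-\epsilon)\zeta'+\epsilon\zeta''\big)\le(1-\epsilon)Q_{v'}(x',\zeta')+\epsilon Q_{v''}(x'',\zeta''). \tag{2.2}
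$$

(i) Take $\epsilon=\rho/r$ and $v''\equiv T$, and let $\xi\in K$ and $|z|\le\rho$. Use (2.2) with $v'=V$, $\zeta'=\xi$ and $\zeta''=\xi+z/\epsilon$. It gives
$$\mathcal T^+v(x)\le(1-\epsilon)V(x')+\epsilon T=v(x).$$
Hence $V^+\le v\le V+\epsilon T$. Next use (2.2) with $v'=V^-$, $\zeta'=\xi+z$ and $\zeta''=\xi-(1-\epsilon)z/\epsilon$, and minimize over $z$. This gives $\mathcal Tv\le v$, so $V\le v\le V^-+\epsilon T$.

(ii) We may assume $0<\rho\le r$. The Bellman operator of $P'$ then lies between $\mathcal T^-$ and $\mathcal T^+$, so its fixed point lies between $V^-$ and $V^+$.

(iii) Take $\epsilon=1/2$, and let $v',v''$ be the value functions for $P',P''$. Taking expectations in (2.2) shows that $v$ dominates the value function for $\bar P$. Evaluate this at the midpoint of the two optimal initial states. ∎

**Lemma 2.2** *Suppose that* (A1)–(A3) *hold and $0<\epsilon\le1/2$. There is a partition of $\mathcal X$ into at most $(mT\epsilon^{-1}\log L)^{Cn}$ cells, not depending on $P$, such that for $v\in\{V,V^+,V^-\}$ and $x,x'$ in the same cell,*
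$$\sup_{\xi\in\Xi}|Q_v(x,\xi)-Q_v(x',\xi)|\le\epsilon .$$
*Moreover, $Q_v(\cdot,\xi)$ is continuous uniformly in $\xi$.*

**Proof.** Let $\omega(s)$ be the supremum of $|Q_v(x,\xi)-Q_v(x',\xi)|$ over $\xi\in\Xi$ and $|x-x'|\le s$. By the fixed point equation, $\omega$ also bounds the modulus of continuity of $v$. Hence (A2) gives $\omega(s)\le Ls+\gamma\omega(Ls)$. By iteration,
$$\omega(s)\le2L^ks+\gamma^kT,\qquad k\ge1 .$$
This proves the continuity. With $k=\lceil T\log(8T/\epsilon)\rceil$ and $\delta=\epsilon/(16L^k)$ we get $\omega(\delta)\le\epsilon/4$.

Within its affine hull write $\mathcal X=\{s_i\ge0,\ i\le m\}$, where each $s_i$ is affine with maximum one on $\mathcal X$. Let $\bar x$ be the average of $m$ corresponding maximizers, and put $x_\delta=(1-\delta)x+\delta\bar x$. Then $s_i(x_\delta)\in[\delta/m,1]$.

Let $a=\epsilon/(2T)$ and $J=\lceil a^{-1}\log(m/\delta)\rceil$. Classify $x$ according to which of the inequalities $s_i(x_\delta)\ge\exp(-ja)$, $i\le m$, $1\le j\le J$, hold. These $mJ$ half-spaces produce at most $(mJ+1)^n$ cells, which is within the asserted bound.

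If $x,x'$ share a cell, then $s_i(x_\delta)\ge(1-a)s_i(x'_\delta)$ for all $i$. Thus $x_\delta=(1-a)x'_\delta+ax''$ with $x''\in\mathcal X$, and convexity gives $Q_v(x_\delta,\xi)\le Q_v(x'_\delta,\xi)+\epsilon/2$. Add $2\omega(\delta)$ and interchange $x$ and $x'$. ∎

The next lemma is the Sobolev inequality. For a convex function $g$ we denote by $\lambda(\xi)$ the norm of a measurably chosen subgradient at $\xi$.

**Lemma 2.3** *Suppose that* (A4) *holds, $M\ge1$, and $g$ is finite and convex on a neighborhood of $\operatorname{conv}K$. On $K$ define*
$$Z:=g-\min_Kg,\qquad s_M:=\inf\{s\ge0:P(Z>s)\le1/M\},$$
$$Z_1:=\min\{Z,s_M\},\qquad Z_2:=Z-Z_1,\qquad b:=\max_KZ_2 .$$
*Then there is a function $Y$ with $0\le Y\le D\lambda$ and $Y\le4M\,PY$ such that*
$$
\|Z_1\|_{L^2(P)}\le4M^\theta PY,\qquad Z_1\le4M^{\theta+1/2}PY. \tag{2.3}
$$
*Furthermore,*
$$
\|Z_2\|_{L^2(P)}\le bM^{-1/2},\qquad b\le DM^{-1/q}\sup_K\lambda. \tag{2.4}
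$$

**Proof.** Put $p(s)=P(Z>s)$. We claim that
$$
Z(\xi)-s\le D\lambda(\xi)\,p(s)^{1/q},\qquad \xi\in K,\ 0\le s<Z(\xi). \tag{2.5}
$$
Indeed, $0<Z(\xi)\le D\lambda(\xi)$, so $h:=(Z(\xi)-s)/\lambda(\xi)$ lies in $(0,D]$. By the subgradient inequality, $Z>s$ on every cap of depth less than $h$ in the direction of the subgradient. Hence $p(s)\ge(h/D)^q$, which is (2.5).

Since $p(s_M)\le1/M$, the first bound in (2.4) is immediate. The second is (2.5) at a maximizer of $Z$.

Now define
$$
Y:=\int_0^{Z_1/2}p(s)^{-1/q}ds,\qquad I:=\int_0^{s_M}p(s)^{1-1/q}ds .
$$
By (2.5), $Y\le D\lambda\int_0^{Z/2}(Z-s)^{-1}ds\le D\lambda$. Also $PY=\int_0^{s_M/2}p(2s)p(s)^{-1/q}ds$. Hölder's inequality gives
$$
\frac I2=\int_0^{s_M/2}\big[p(2s)p(s)^{-1/q}\big]^{1-1/q}\big[p(s)^{1-1/q}\big]^{1/q}ds\le(PY)^{1-1/q}I^{1/q}.
$$
Therefore $I\le2^{q/(q-1)}PY\le4PY$. Finally, $p>1/M$ on $[0,s_M)$, and so
$$
Y\le MI,\qquad s_M\le M^{1-1/q}I,\qquad \|Z_1\|_{L^2(P)}\le\int_0^{s_M}p(s)^{1/2}ds\le M^\theta I. \qquad ∎
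$$

**Lemma 2.4** *Suppose that* (A4) *holds. Let $H\in[T,\infty]$, $\ell\ge1$, and*
$$M:=\min\{H,N/(32\ell)\},\qquad \rho:=32DM^\theta\sqrt{\ell/N}.$$
*Assume that $\rho\le r/2$, and let $g:\operatorname{conv}K+(r/2)B\to[0,T]$ be convex. Then, with probability at least $1-6\exp(-\ell)$,*
$$
\hat P_Ng\le Pg^++\frac{\rho T}{rH},\qquad Pg\le\hat P_Ng^++\frac{\rho T}{rH}. \tag{2.6}
$$

**Proof.** If $\rho\ge D$, then $g^+\ge\max_Kg$ on $K$ and (2.6) is trivial. So let $\rho<D$, which forces $M\ge1$. Put
$$\Gamma:=\min\{P(g^+-g),\ \hat P_N(g^+-g)\}.$$
It suffices to show that $|(\hat P_N-P)g|\le\Gamma+\rho T/(rH)$.

Apply Bernstein's inequality to $Z_1$ and $Z_2$, using (2.3), (2.4) and $M\ell/N\le1/32$. With probability at least $1-4\exp(-\ell)$,
$$
|(\hat P_N-P)g|\le8M^\theta\sqrt{\ell/N}\,PY+2b\sqrt{\ell/(MN)}. \tag{2.7}
$$
Since $0\le Y\le4M\,PY$, the multiplicative Chernoff bound gives $\hat P_NY\ge PY/2$, except with probability $\exp(-N/32M)\le\exp(-\ell)$. Moreover $g^+-g\ge\rho\lambda\ge\rho Y/D$. Hence $\Gamma\ge\rho\,PY/(2D)$, and the first term in (2.7) is at most $\Gamma/2$.

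For the second term, suppose first that $M=H$. On $K$ we have $\lambda\le2T/r$. By (2.4) the second term is at most
$$4\,\frac{DT}{rH}\,H^\theta\sqrt{\ell/N}\le\frac{\rho T}{rH}.$$

Suppose now that $M=N/(32\ell)$ and $b>0$. Then the second term is at most $b/M$, and $(\rho/D)^q=32^{q/2}/M\ge32/M$. Take the cap of depth $\rho$ in the direction of a subgradient at a maximizer of $g$ over $K$. On this cap $g^+\ge\max_Kg$, by the subgradient inequality.

Removing $\{Z>s_M\}$ from the cap leaves a set of probability at least $31/M$ on which $g^+-g\ge b$. By Chernoff's bound its empirical probability is at least $15/M$, except with probability $\exp(-\ell)$. Thus $\Gamma\ge15b/M$, and the second term is also at most $\Gamma/2$. ∎

**Proof of Theorem 2.1.** Define $\rho$ as in Lemma 2.4, with $H=T$ and $\ell=C'\Lambda$ for a large absolute constant $C'$. If $\rho>r/2$, then (2.1) is trivial because its left side is at most one.

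Otherwise, choose one point $x$ in each cell of Lemma 2.2 with $\epsilon=1/N$. For each such point apply Lemma 2.4 to the two nonrandom functions $Q_{V^+}(x,\cdot)$ and $Q_{V^-}(x,\cdot)^-$. For $C'$ large enough, all the resulting inequalities hold together with probability at least $1-\beta$. Using $(g^-)^+\le g$ and passing to arbitrary points of $\mathcal X$, we obtain
$$
\hat{\mathcal T}_NV^+\le V^++\frac\rho r+\frac2N,\qquad \hat{\mathcal T}_NV^-\ge V^--\frac\rho r-\frac2N. \tag{2.8}
$$
Since $\hat{\mathcal T}_N$ is a monotone $\gamma$-contraction,
$$V^--T(\rho/r+2/N)\le\hat V_N\le V^++T(\rho/r+2/N).$$
Lemma 2.1(i) now gives $(1-\gamma)\|\hat V_N-V\|_\infty\le2\rho/r+2/N$. As $D\ge r$, this implies (2.1). ∎

In one case the factor $\Lambda$ can be removed from the saturated regime. Let $d\ge3$, and let $P$ have a density bounded above and away from zero on a convex body. By [5, Theorem 1.1], $P$ and $\hat P_N$ can be coupled within distance $O_p((N^{-1}\log N)^{1/d})$. By Lemma 2.1(ii), the relative error has at most this order uniformly in $\gamma$ and $n$, under (A1) and (A3) alone.

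### 2.1 Risk averse case

Let $\mathcal R_P$ be a law invariant coherent risk measure, written in Kusuoka form (see [16, Chapter 6]):
$$
\mathcal R_P[g]=\sup_{\mu\in\mathfrak M}\int_{(0,1]}\mathsf{AV@R}^P_\alpha[g]\,d\mu(\alpha),\qquad
\mathsf{AV@R}^P_\alpha[g]=\min_{t\in\mathbb R}\big\{t+\alpha^{-1}P[g-t]_+\big\}.
$$
Here $\mathfrak M$ is a set of probability measures on $(0,1]$. The nested problem has the Bellman equation $V(x)=\mathcal R_P[Q_V(x,\cdot)]$, and its SAA uses $\mathcal R_{\hat P_N}$. Put
$$\kappa:=\sup_{\mu\in\mathfrak M}\int\alpha^{-1}d\mu(\alpha)\in[1,\infty].$$
For the measure $(1-w)\mathbb E+w\,\mathsf{AV@R}_\alpha$ used in [15], $\kappa=1-w+w/\alpha$.

**Theorem 2.2** *Under the assumptions of Theorem 2.1, the bound* (2.1) *holds for the nested problem with $\min\{T,N/\Lambda\}$ replaced by $\min\{\kappa T,N/\Lambda\}$. In particular, for $q=2$ the bound does not depend on the risk measure.*

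**Proof.** Define $V^\pm$ with $\mathcal R_P$ in place of the expectation. Lemmas 2.1(i) and 2.2 remain valid. Their proofs use only monotonicity, convexity, positive homogeneity, translation equivariance and the Fatou property.

Repeat the preceding proof with $H=\kappa T$. This time apply Lemma 2.4 to $[g-t]_+$, for each function $g$ used there and each $t\in\{0,1/N,\dots,\lceil NT\rceil/N\}$. The larger union bound only changes $C'$.

We have $([g-t]_+)^+=[g^+-t]_+$. The minimum defining $\mathsf{AV@R}_\alpha$ is attained in $[0,T]$, and rounding a minimizer up to the grid gives
$$
\mathsf{AV@R}^{\hat P_N}_\alpha[g]\le\mathsf{AV@R}^P_\alpha[g^+]+\frac1N+\frac{\rho}{\alpha\kappa r},\qquad\alpha\in(0,1].
$$
The last term is absent if $\kappa=\infty$. Hence $\mathcal R_{\hat P_N}[g]\le\mathcal R_P[g^+]+1/N+\rho/r$. The same holds with $P$ and $\hat P_N$ interchanged. This yields (2.8) with $3/N$ in place of $2/N$, and the proof ends as before. ∎

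## 3 Central Limit Theorem

We return to the risk neutral case and add the following assumption.

**(A5)** The support $K$ is a convex body, and $P$ has a density $f$ which is positive and continuously differentiable in the interior of $K$.

Write $Q=Q_V$, and let $\pi(x,\xi)$ be any Borel minimizer in its definition. Let $x_0$ be any optimal initial state and $x_{t+1}=\pi(x_t,\xi_t)$. Define
$$
\varphi(\zeta):=(1-\gamma)\sum_{t=0}^\infty\gamma^t\,\mathbb E[Q(x_t,\zeta)],\quad\zeta\in\Xi,\qquad \sigma^2:=\operatorname{Var}_P(\varphi).
$$
The function $\varphi$ is convex with values in $[0,T]$.

**Theorem 3.1** *Suppose that* (A1)–(A3) *and* (A5) *hold and $\gamma$ is fixed. Then*
$$
\vartheta(\hat P_N)-\vartheta(P)=(\hat P_N-P)\varphi+o_p(N^{-1/2}). \tag{3.1}
$$
*Hence $N^{1/2}(\vartheta(\hat P_N)-\vartheta(P))$ converges in distribution to $\mathcal N(0,\sigma^2)$. If* (A4) *also holds, then*
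$$\sigma\le5(D/r)\,T^\theta. \tag{3.2}$$

The unnormalized variance $T^2\sigma^2$ has the form found in [4, Proposition 3.2] under uniqueness. As shown there, it differs in general from the variance of the total discounted cost, which was suggested in [15].

**Theorem 3.2** *Let $d=1$, and let $P$ satisfy* (A3) *and* (A5) *with $f\ge f_0>0$. Consider any sequence of problems on $\Xi$ satisfying* (A1)*, with discount factors $\gamma_N$ such that $N(1-\gamma_N)\to\infty$. Then* (3.1) *holds with the corresponding functions $\varphi_N$. Moreover, $\sigma_N\le1/(rf_0)$, and the Prokhorov distance between the law of $N^{1/2}(\vartheta(\hat P_N)-\vartheta(P))$ and $\mathcal N(0,\sigma_N^2)$ tends to zero.*

We first bound the average marginal cost of the noise. The estimate is in the spirit of the integrable multipliers of Rockafellar and Wets [14]. By $\mathbb E_x$ we denote expectation when $\pi$ is started at $x$.

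**Lemma 3.1** *Under* (A1), (A3) *and* (A5)*, for every $x\in\mathcal X$,*
$$(1-\gamma)\sum_{t=0}^\infty\gamma^t\,\mathbb E_x|\nabla_\xi Q(x_t,\xi_t)|\le1/r .$$
*In particular, $P|\nabla\varphi|\le1/r$.*

**Proof.** The gradients exist a.s. because $P$ has a density. Let $e_t$ be the direction of $\nabla_\xi Q(x_t,\xi_t)$, with $e_t=0$ if the gradient vanishes. Fix $k$ and $0<\rho\le r$. We run $\pi$ from $x$ on $k+2$ modified noise sequences.

For $j=0,\dots,k$, sequence $j$ replaces only $\xi_j$, by $\xi_j-\rho e_j$. Its expected cost is $V(x)-\gamma^j\Delta_j$, where
$$\Delta_j:=\mathbb E_x[Q(x_j,\xi_j)-Q(x_j,\xi_j-\rho e_j)].$$
The last sequence replaces $\xi_t$ by $\xi_t+re_t$ for all $t\le k$. Its cost is at most $T$.

Average the trajectories with weights proportional to $1,\dots,1,\rho/r$. The averaged noise is the original one. The averaged trajectory is nonanticipative, so its expected cost is at least $V(x)$. By convexity of $c$,
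$$\sum_{j\le k}\gamma^j\Delta_j\le(\rho/r)(T-V(x))\le\rho T/r.$$
Divide by $\rho$, let $\rho\downarrow0$, and then let $k\to\infty$. The last assertion follows because $x_t$ is independent of $\xi_t$. ∎

For a smooth vector field $w$ with compact support in the interior of $K$, let $\nu_w$ be the signed measure with density $-\operatorname{div}w$.

**Proposition 3.1** *Under* (A1), (A3) *and* (A5) *there is a constant $C_w$, depending only on $P$, $r$ and $w$, such that*
$$
|\vartheta(P+\tau\nu_w)-\vartheta(P)-\tau\nu_w\varphi|\le C_w\tau^2\sqrt T\qquad\text{whenever } C_w|\tau|\sqrt T\le1 .
$$

**Proof.** All implied constants below depend only on $P$, $r$ and $w$. Write $P'=P+\tau\nu_w=(1+\tau h)P$, where $h=-\operatorname{div}w/f$ is bounded and $Ph=0$. Put
$$a(x):=\nu_wQ(x,\cdot)=P\big[\nabla_\xi Q(x,\cdot)^\top w/f\big],\qquad A:=(1-\gamma)\sum_t\gamma^ta(x_t).$$
Let $G(x)=\mathbb E_xA$ and $G'(x)=\mathbb E'_xA$, where the prime means that the same policy $\pi$ is driven by $P'$. Then $G(x_0)=\nu_w\varphi$. Summing the identities $c(x_t,\xi_t,x_{t+1})=Q(x_t,\xi_t)-\gamma V(x_{t+1})$ under $P'$ gives
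$$\vartheta(P')\le\vartheta(P)+\tau G'(x_0). \tag{3.3}$$

Let $a_t=(1-\gamma)\gamma^t|a(x_t)|$ and $C_0=\|w/f\|_\infty/r$. Lemma 3.1 applies from every state. Hence the conditional expectation of $\sum_{s\ge t}a_s$ given $\xi_0,\dots,\xi_{t-1}$ is at most $C_0$. It follows that
$$\mathbb E_xA^2\le2\,\mathbb E_x\sum_ta_t\sum_{s\ge t}a_s\le2C_0^2 .$$
Put $k=\lceil T\rceil$, $\Pi=\prod_{t<k}(1+\tau h(\xi_t))$ and $A_k=\mathbb E_x[A\mid\xi_0,\dots,\xi_{k-1}]$. The Markov property gives
$$G'(x)-G(x)=\mathbb E_x[(\Pi-1)A_k]+\gamma^k\,\mathbb E'_x[(G'-G)(x_k)].$$
Here $\gamma^k\le1/2$, and $\mathbb E(\Pi-1)^2=(1+\tau^2Ph^2)^k-1=O(\tau^2T)$. By the Cauchy–Schwarz inequality, $\|G'-G\|_\infty=O(|\tau|\sqrt T)$. Together with (3.3), this shows for both signs of $\tau$ that
$$\vartheta(P+\tau\nu_w)\le\vartheta(P)+\tau\nu_w\varphi+O(\tau^2\sqrt T). \tag{3.4}$$

For the reverse inequality we use Moser's construction [13]. Let $\Phi_s$ be the flow of the vector field $w/(f-s\operatorname{div}w)$, with $\Phi_0$ the identity. By the continuity equation, $\Phi_s$ maps $P$ to $P+s\nu_w$. Also $\Phi_s(\xi)=\xi+sw(\xi)/f(\xi)+O(s^2)$ uniformly in $\xi$. Thus the midpoint of $\Phi_\tau(\xi)$ and $\Phi_{-\tau}(\xi)$ is within $O(\tau^2)$ of $\xi$. By Lemma 2.1(ii) and (iii),
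$$2\vartheta(P)\le\vartheta(P+\tau\nu_w)+\vartheta(P-\tau\nu_w)+O(\tau^2).$$
Combine this with (3.4) for $-\tau$. ∎

**Proof of Theorems 3.1 and 3.2.** Put $\tau=N^{-1/2}$, $\mathbb G_N=(\hat P_N-P)/\tau$ and $P^w=P+\tau\nu_w$. In each case we find a seminorm on signed measures with the following two properties.

(a) For every $\eta>0$ there is a finite set $\mathcal W$ of vector fields such that
$$\liminf_{N\to\infty}\operatorname{Prob}\Big\{\min_{w\in\mathcal W}\|\mathbb G_N-\nu_w\|<\eta\Big\}\ge1-\eta .$$

(b) For a constant $C$ independent of $w$ and $N$, and every fixed $w$,
$$|\vartheta(\hat P_N)-\vartheta(P^w)|+|(\hat P_N-P^w)\varphi|\le C\tau\|\mathbb G_N-\nu_w\|+o_p(\tau).$$

In both theorems $\tau\sqrt T\to0$, so the remainder in Proposition 3.1 is $o(\tau)$. On the event in (a), the remainder in (3.1) is therefore at most $C\eta\tau+o_p(\tau)$. As $\eta$ is arbitrary, (3.1) follows.

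*Fixed $\gamma$.* Take $\|\mu\|=\sup_x|\mu Q(x,\cdot)|$. By Lemma 2.2, the class $\{Q(x,\cdot)\}$ has polynomial bracketing numbers. Hence $x\mapsto\mathbb G_NQ(x,\cdot)$ converges in distribution in $C(\mathcal X)$ to a Gaussian element $\mathbb G$ [18, Theorem 19.5].

Suppose that a signed measure $\mu$ on $\mathcal X$ annihilates all the functions $x\mapsto\nu_wQ(x,\cdot)$. Then $\int Q(x,\cdot)\,d\mu(x)$ has zero distributional gradient in the interior of $K$, so it is constant there. Consequently $\mu(\mathbb G)=0$ a.s. By the Hahn–Banach theorem and separability, $\mathbb G$ lies a.s. in the closure of this linear space of functions. This gives (a).

Let $Q^w$ be the counterpart of $Q$ for $P^w$. The contraction property gives $\|Q^w-Q\|_\infty=O(\tau)$, and also
$$
\begin{aligned}
|\vartheta(\hat P_N)-\vartheta(P^w)|&\le\sup_x|(\hat P_N-P^w)Q^w(x,\cdot)|\\
&\le\tau\|\mathbb G_N-\nu_w\|+\sup_x|(\hat P_N-P)(Q^w-Q)(x,\cdot)|+O(\tau^2).
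\end{aligned}
$$
The function $Q^w-Q$ is nonrandom. By Lemma 2.2 with $\epsilon=1/N$ and Hoeffding's inequality, the last supremum is $O_p(\tau^2\sqrt{\log N})$. Since $\varphi$ is an average of the functions $Q(x,\cdot)$, (b) follows.

For (3.2), apply Lemma 2.3 to $\varphi$ with $M=T$. Here $P\lambda\le1/r$ by Lemma 3.1, and $\lambda\le T/r$ on $K$. Thus
$$\sigma\le\|Z_1\|_{L^2(P)}+\|Z_2\|_{L^2(P)}\le4(D/r)T^\theta+(D/r)T^\theta .$$

*Scalar noise.* Take $\|\mu\|=\sup_s|\mu(-\infty,s]|$. The distribution function of $\nu_w$ is $-w$. By Donsker's theorem, that of $\mathbb G_N$ converges in distribution to a continuous process vanishing at the endpoints of $K$. This gives (a).

For large $N$ the density of $P^w$ is at least $f_0/2$. The quantile functions of $\hat P_N$ and $P^w$ then differ by at most $2\tau\|\mathbb G_N-\nu_w\|/f_0$, and Lemma 2.1(ii) bounds the first term in (b). The second is bounded by integration by parts, because $\int_K|\varphi_N'|\le1/(rf_0)$ by Lemma 3.1.

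The last estimate also bounds the oscillation of $\varphi_N$ on $K$ by $1/(rf_0)$. The remaining assertions follow from the CLT for bounded triangular arrays. ∎

## 4 Running maximum model

Suppose that (A3) and (A4) hold. We say that the exponent $q$ is *attained* if there are a unit vector $e$ and $D_0>0$ such that
$$
P\{S\le h\}\le(h/D_0)^q\ \text{ for all } h>0,\qquad S(\xi):=\max_{\zeta\in K}e^\top\zeta-e^\top\xi. \tag{4.1}
$$
Necessarily $D_0\le D$. For example, the uniform distribution on a full-dimensional polytope in $\mathbb R^d$, $d\ge2$, attains $q=d$ in a direction exposing a vertex.

Put $R=D+\operatorname{diam}\Xi$. For parameters $a\in(0,1]$ and $h\in(0,D]$, consider the linear program with $\mathcal X=[0,1]$, $\mathcal X_0=\{0\}$ and
$$
c(x,\xi,y)=\begin{cases}y,&\text{if } y\ge ax\ \text{ and }\ y\ge g(\xi):=[h-S(\xi)]_+/R,\\ +\infty,&\text{otherwise.}\end{cases} \tag{4.2}
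$$
It describes a capacity which must cover the current load and can only be reduced gradually. It satisfies (A1), and (A2) with $m=2$ and $L=3$. The smallest feasible state is always optimal, so the cost at stage $t$ is $\max_{i\le t}a^{t-i}g(\xi_i)$.

Below, $c_0$ denotes positive constants depending only on $q$, $D$, $D_0$ and $R$.

**Theorem 4.1** *Suppose that* (A3), (A4) *and* (4.1) *hold. For every $\gamma$ and $N$ there are a program* (4.2) *and a distribution $P_1$, with $1/2\le dP_1/dP\le3/2$, such that the following holds. Every estimator of $\vartheta$ based on $N$ observations has error at least*
$$c_0\min\{T,N\}^\theta N^{-1/2}$$
*with probability at least $1/4$, under $P$ or under $P_1$.*

The distribution $P_1$ satisfies (A3), and (A4) with $2D$ in place of $D$. Hence Theorem 2.1 applies to both distributions, and its dependence on $T$ and $N$ is optimal up to logarithms.

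**Proof.** Let $M=\lfloor\min\{T,N\}\rfloor$, $a=\exp(-1/M)$ and $h=D_0(2M)^{-1/q}$. Put $E=\{S\le h\}$, $E'=\{S\le h/2\}$ and $p=P(E')$. Then
$$c_0/M\le p\le P(E)\le1/(2M).$$
Set $u=(p/2)\sqrt{M/N}$. To define $P_1$, draw $\xi\sim P$ and, if $\xi\notin E$, replace it with probability $u$ by a draw from $P(\cdot\mid E')$.

The density $dP_1/dP$ lies between $1-u\ge1/2$ and $1+u/p\le3/2$. Moreover,
$$\chi^2(P_1,P)\le u^2+u^2/p\le pM/(2N)\le1/(4N).$$
The two laws of the sample therefore have $\chi^2$-divergence at most $\exp(1/4)-1$, and total variation distance less than $1/2$.

Couple the two noise sequences by this construction. A replacement never decreases $g$, so it never decreases a stage cost. Fix $t\ge M-1$. Consider the event that none of the original $\xi_i$ with $t-3M<i\le t$ lies in $E$, and that at least one with $t-M<i\le t$ is replaced. Its probability is at least
$$(1-P(E))^{3M}\big(1-(1-u)^M\big)\ge uM/16 .$$
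On this event the stage cost is at least $\exp(-1)h/(2R)$ under $P_1$, and at most $\exp(-3)h/R$ under $P$. The difference is at least $h/(8R)$.

The stages $t\ge M-1$ have total normalized weight $\gamma^{M-1}\ge\exp(-1)$. Hence
$$\vartheta(P_1)-\vartheta(P)\ge c_0\,huM\ge c_0M^\theta N^{-1/2}.$$
Le Cam's two-point argument completes the proof. ∎

For the asymptotic variance, one fixed program suffices.

**Theorem 4.2** *Suppose that* (A3)–(A5) *and* (4.1) *hold. For the program* (4.2) *with $a=1$ and $h=D$, we have $\sigma\ge c_0T^\theta$ for every $\gamma$.*

**Proof.** Let $P'$ be a distribution on $K$, and let $F_{P'}$ be the distribution function of $S$ under $P'$. The expected cost at stage $t$ is $R^{-1}\int_0^D[1-(1-F_{P'}(s))^{t+1}]\,ds$. Summing over $t$ gives
$$\vartheta(P')=\frac1R\int_0^D\frac{F_{P'}(s)}{1-\gamma+\gamma F_{P'}(s)}\,ds .$$
Differentiate in the directions $\nu_w$ and compare with Proposition 3.1. It follows that, in the interior of $K$,
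$$\varphi(\xi)=\text{const}+\frac1R\int_{S(\xi)}^D\frac{1-\gamma}{(1-\gamma+\gamma F_P(s))^2}\,ds .$$
For $s\le s_0:=D_0T^{-1/q}$ we have $F_P(s)\le1/T$, so the integrand is at least $T/4$. The values of $\varphi$ on $\{S\le s_0/4\}$ thus exceed those on $\{S>s_0/2\}$ by at least $s_0T/(16R)$. These sets have probabilities at least $c_0/T$ and $3/4$, respectively. Hence $\sigma^2\ge c_0T^{1-2/q}$. ∎

### 4.1 Failure of normality

We finally show that the condition $N(1-\gamma_N)\to\infty$ in Theorem 3.2 is needed. Let $\mathcal X=\Xi=[-1,1]$ and $\mathcal X_0=\{0\}$, and let $P$ be uniform on $[-1/2,1/2]$. Let $c(x,\xi,y)=|x|$ if $y=\gamma x+(1-\gamma)\xi$, and $c=+\infty$ otherwise. This problem has only one feasible policy.

**Proposition 4.1** *If $N(1-\gamma_N)\to k\in[0,\infty)$, then for this problem $N^{1/2}(\vartheta(\hat P_N)-\vartheta(P))$ converges in distribution to $[\Psi(\zeta)-\Psi(0)]/\sqrt{12}$, where*
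$$\Psi(z):=\int_0^1\mathbb E\Big|(1-u)z+\sqrt{k(1-u^2)/2}\;\zeta'\Big|\,du$$
*and $\zeta,\zeta'$ are standard normal. The limit is nondegenerate and a.s. positive, and hence is not normal.*

**Proof.** Let $P'$ be a distribution on $K$ with mean $\mu$ and variance $s^2$. Under $P'$ the state $x_t$ has mean $(1-\gamma^t)\mu$ and variance $s^2v_t^2$, where
$$v_t^2=(1-\gamma)(1-\gamma^{2t})/(1+\gamma).$$
It is a sum of independent terms bounded by $1-\gamma$. By the $L^1$ Berry–Esseen bound [3, Chapter 4], its 1-Wasserstein distance from the normal law with the same mean and variance is $O(1-\gamma)$. Thus, uniformly in $P'$,
$$\vartheta(P')=(1-\gamma)\sum_t\gamma^t\,\mathbb E\big|(1-\gamma^t)\mu+sv_t\zeta'\big|+O(1-\gamma).$$
Multiply by $N^{1/2}$. The error term tends to zero, and the sum is a Riemann sum in $u=\gamma^t$.

For $P'=P$ we have $\mu=0$ and $s^2=1/12$. For $P'=\hat P_N$, the variable $N^{1/2}\mu$ converges in distribution to $\zeta/\sqrt{12}$, and $s^2\to1/12$ in probability. This gives the stated limit. The function $\Psi$ is even and strictly increasing on $[0,\infty)$, which proves the last assertion. ∎
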